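\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\orb}{\mathcal{O}}
\newcommand{\POL}{{\rm POL}_d^{m\times n}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\pos}{pos}

\title{On the number of inequalities needed to describe bundle closures of matrix pencils and matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

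\begin{document}
\maketitle

\begin{abstract}
The inclusion between the closures of two orbits of complex matrix pencils or matrix polynomials is decided by a short list of inequalities. The known characterization for bundles requires, in addition, a search over the ways of coalescing eigenvalues. We prove that this search cannot be replaced by a short list of inequalities, whatever invariants are compared. For $n\times n$ pencils, the least possible number of inequalities is $\exp((\pi^2/6+o(1))\,n/\log n)$, and the number of all bundles satisfies the same estimate. For $m\times n$ matrix polynomials of any grade $d\geq1$, at least $c\beta^c$ inequalities are needed, where $\beta$ is the number of bundles and $c>0$ is an absolute constant. We also show that the inclusion can be decided from the eigenstructures in time $2^{O(n/\log^2n)}$ for $n\times n$ polynomials of fixed grade, and in time $2^{O(d^{\rho/(\rho+1)})}$ for polynomials of fixed size, where $\rho=\min\{m,n\}$. Assuming the Exponential Time Hypothesis, the first exponent is optimal up to a constant factor and the power $\rho/(\rho+1)$ cannot be lowered.
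\end{abstract}

\section{Introduction}

Let $m,n,d\geq1$, and let $\POL$ be the space of $m\times n$ matrix polynomials of grade $d$,
\[
P(\lambda)=A_0+\lambda A_1+\cdots+\lambda^dA_d,\qquad A_i\in\CC^{m\times n}.
\]
For $d=1$ these are the \emph{matrix pencils}. Throughout the paper,
\[
\rho:=\min\{m,n\},\qquad N:=\rho d,
\]
so $N$ is the largest possible number of eigenvalues. Fixing the eigenstructure of $P$ defines its \emph{orbit} $\orb(P)$. Letting the distinct eigenvalues move without colliding defines its \emph{bundle} $\cB(P)$, a notion that goes back to Arnold \cite{Arn}. The inclusion of closures $\overline\cB(P)\subseteq\overline\cB(Q)$ means that arbitrarily small perturbations of $P$ can have the eigenstructure of $Q$, up to the values of the eigenvalues.

The earlier results on this relation that are closest to ours are the following.
\begin{itemize}
\item Pokrzywa \cite{Pok} determined the orbit closures of pencils, and De Hoyos \cite{Hoy} expressed the answer through majorizations. Each inequality in this criterion compares a number attached to one pencil with a number attached to the other.
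\item Edelman, Elmroth, and K\aa gstr\"om \cite{EEK} described the covering relations between bundles of matrices and of pencils. They also observed that, already for matrices, deciding whether a bundle lies in the closure of another is NP-complete. Covering relations for matrix polynomials were obtained in \cite{DJKV}.
\item De Ter\'an and Dopico \cite{DD} proved, for pencils, that $\overline\cB(P)\subseteq\overline\cB(Q)$ holds exactly when $P$ lies in the orbit closure of \emph{some} pencil obtained by coalescing eigenvalues of $Q$.
\item De Ter\'an, Dopico, Koval, and Pagacz extended this characterization to all grades \cite[Th.~4.6]{DDKP}. They also proved that the dimension decreases strictly along proper inclusions of bundle closures \cite[Th.~4.7]{DDKP}.
\end{itemize}

Thus $\dim\cB(P)\leq\dim\cB(Q)$ is a necessary condition for the inclusion, and it involves no choice of coalescence. A natural improvement of \cite{DDKP} would be to add further conditions of this kind until they become sufficient, as happens for orbits. We ask how many are needed. Let $\iota=\iota(m,n,d)$ be the least $K\geq1$ for which there are functions $f_1,g_1,\ldots,f_K,g_K:\POL\to\mathbb R$ such that, for all $P,Q\in\POL$,
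\begin{equation}\label{criterion}
\overline\cB(P)\subseteq\overline\cB(Q)\quad\Longleftrightarrow\quad f_i(P)\leq g_i(Q)\ \text{ for } i=1,\ldots,K.
\end{equation}
The functions are arbitrary. They may be dimensions, ranks of matrices of any size built from the coefficients, or quantities that are hard to compute. In particular, NP-completeness gives no lower bound on $\iota$, and we know of no earlier growth estimate for it. If one requires $f_i=g_i$, one gets the \emph{order dimension} \cite{DM} of the poset of bundles, to which all our bounds on $\iota$ also apply.

Let $\beta=\beta(m,n,d)$ be the number of bundles. For each bundle $\cB$, let $f_\cB(P)=g_\cB(P)$ be $1$ if $\cB\subseteq\overline\cB(P)$, and $0$ otherwise. These functions satisfy \eqref{criterion}, so
\begin{equation}\label{trivial}
\iota\leq\beta.
\end{equation}
This criterion merely tabulates the answer. Our main contributions show that little better can be done, and they determine the cost of the search over coalescences.
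\begin{itemize}
\item If $\rho\to\infty$ and $d\leq e^{\sqrt\rho}$, in particular for pencils, then $\log\iota$ and $\log\beta$ are both asymptotic to $(\pi^2/6)N/\log N$ (Theorem \ref{sharp_th}). Hence $\iota=\beta^{1-o(1)}$. By contrast, $O(N^2)$ inequalities suffice for orbits with eigenvalues in a fixed set of $N$ points (Remark \ref{orbit_rem}).
\item For all sizes and grades, $\iota\geq c\beta^c$ with an absolute constant $c>0$ (Theorem \ref{uniform_th}).
\item The inclusion can be decided from the eigenstructures in time $2^{O(N/\log^2N)}$ and, for fixed $\rho$, in time $2^{O(d^{\rho/(\rho+1)})}$ (Theorem \ref{algorithm_th}). Under the Exponential Time Hypothesis, the first exponent is optimal up to a constant factor for each fixed grade, and the power $\rho/(\rho+1)$ is optimal for each fixed size (Theorem \ref{eth_th}).
\end{itemize}
The bounds on $\iota$ do not depend on any unproved hypothesis.

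Section \ref{notation_sec} fixes the notation and states the known results that we use. Section \ref{packing_sec} translates the inclusion into a packing problem for partitions and estimates $\beta$. The main theorems are proved in Section \ref{main_sec}, and Section \ref{conclusions_sec} lists some questions that they leave open.

\section{Basic notions and notation}\label{notation_sec}

Logarithms are natural, $\NN=\{0,1,2,\ldots\}$, $\overline\CC=\CC\cup\{\infty\}$, and $\zeta:=\pi^2/6$. Closures refer to the Euclidean topology.

A \emph{partition} is a non-increasing sequence $a=(a_1,a_2,\ldots)$ in $\NN$ of finite \emph{size} $|a|=\sum_ia_i$. Its \emph{parts} are its nonzero terms. Partitions are added termwise, and the conjugate of a sum is the union, with repetitions, of the conjugates. The \emph{column} $\omega_j$ is the partition with $j$ parts equal to $1$. Every partition can be written uniquely as $\sum_jz_j\omega_j$ with $z_j\in\NN$. The \emph{tails} of $a$ are
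\[
T_j(a):=\sum_{i>j}a_i\qquad(j\geq0).
\]
They are additive in $a$, and $T_0(a)=|a|$. They determine $a$, because
\begin{equation}\label{seconddiff}
z_j=T_{j-1}(a)-2T_j(a)+T_{j+1}(a).
\end{equation}
The number of partitions of size $s$ satisfies \cite{HR}
\begin{equation}\label{hr}
p(s)\sim\frac{e^{2\sqrt{\zeta s}}}{4\sqrt3\,s}.
\end{equation}

For non-increasing sequences, $W\prec W'$ means that each initial partial sum of $W$ is at most the corresponding one of $W'$. We use the following standard reformulation.

\begin{lemma}\label{tail_lem}
Let $W,W'$ be the conjugates of the partitions $a,b$. Then $W\prec W'$ if and only if $T_j(a)\leq T_j(b)$ for all $j\geq0$.
\end{lemma}
\begin{proof}
Since $T_j(a)=\sum_i\max\{W_i-j,0\}$, we have
\[
T_j(a)=\max_{k\geq0}\,(W_1+\cdots+W_k-kj),\qquad W_1+\cdots+W_k=\min_{j\geq0}\,(T_j(a)+kj),
\]
where the minimum is attained at $j=W_k$. Each identity gives one implication.
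\end{proof}

A \emph{list} is a finite multiset of nonzero partitions, and its \emph{weight} is the sum of their sizes. For $P\in\POL$ we use the following notation (see \cite{DDM} for the underlying definitions).
\begin{itemize}
\item $\rank P$ is the rank of $P$ over $\CC(\lambda)$.
\item $r(P)=(r_0,r_1,\ldots)$ and $\ell(P)=(\ell_0,\ell_1,\ldots)$, where $r_i$ and $\ell_i$ count the right and the left minimal indices that are at least $i$.
\item $W(\mu,P)$ is the conjugate of the partition formed by the partial multiplicities at $\mu\in\overline\CC$. It is zero if $\mu$ is not an eigenvalue.
\item $\sS(P)$ is the list that contains, for each distinct eigenvalue, the partition formed by its partial multiplicities.
\end{itemize}
A bundle is determined by the rank, the nonzero right and left minimal indices, and $\sS(P)$. Each member of $\sS(P)$ has at most $\rho$ parts. By the Index Sum Theorem \cite{DDM}, the weight of $\sS(P)$ and the minimal indices add up to $d\cdot\rank P\leq N$. Conversely, every list of weight $N$ whose members have at most $\rho$ parts equals $\sS(R)$ for some monic $\rho\times\rho$ polynomial $R$ of degree $d$ \cite[Th.~1.7]{GLR}.

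\begin{theorem}[\cite{Pok,Hoy,DD,DDKP}]\label{known_th}
Let $P,Q\in\POL$ and $h:=\rank Q-\rank P$. Then $\overline\cB(P)\subseteq\overline\cB(Q)$ if and only if $h\geq0$ and, for some map $\psi:\overline\CC\to\overline\CC$,
\begin{itemize}
\item[\rm(a)] $r(P)\prec r(Q)+(h,h,\ldots)$;
\item[\rm(b)] $\ell(P)\prec\ell(Q)+(h,h,\ldots)$;
\item[\rm(c)] $\bigcup_{\mu'\in\psi^{-1}(\mu)}W(\mu',Q)\prec W(\mu,P)+(h,h,\ldots)$ for every $\mu\in\overline\CC$.
\end{itemize}
The same conditions with $\psi$ equal to the identity characterize $\overline\orb(P)\subseteq\overline\orb(Q)$.
\end{theorem}

For orbits of pencils this is the criterion of \cite{Pok,Hoy}. It carries over to orbits of polynomials through the first companion pencil \cite[Lemmas 2.4 and 3.1]{DmDo}. Indeed, passing to that pencil preserves $h$, $\ell$, and $W$, and it prefixes $d-1$ copies of $r_0$ to $r$. This does not affect (a), since $r_0(P)=r_0(Q)+h$. The statement for bundles then follows from \cite[Th.~4.6]{DDKP}.

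\begin{remark}\label{orbit_rem}
Every bundle contains a polynomial with all its eigenvalues in $\{1,\ldots,N\}$. For such polynomials, the orbit criterion involves $N+2$ majorizations, and only the first $N+1$ partial sums of each one matter. After substituting $h=\rank Q-\rank P$, each condition takes the form $f(P)\leq f(Q)$. So $O(N^2)$ inequalities describe the inclusion of orbit closures on this set.
\end{remark}

\section{Packings of partitions and the number of bundles}\label{packing_sec}

\begin{definition}
Let $\sA$ and $\sB$ be lists of the same weight, whose members we call \emph{items} and \emph{bins}, respectively. We say that $\sA$ \emph{packs into} $\sB$ if each item can be placed in a bin so that
\begin{equation}\label{pack}
\sum_{a\text{ placed in }b}T_j(a)\leq T_j(b)\qquad\text{for every bin $b$ and every $j\geq0$.}
\end{equation}
\end{definition}

Adding \eqref{pack} over all bins gives two facts that we use repeatedly.
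\begin{itemize}
\item[(F1)] The sizes of the items in a bin add up to the size of the bin.
\item[(F2)] If the sum of all items equals the sum of all bins, as partitions, then a placement is a packing if and only if every bin is the sum of its items.
\end{itemize}

Call a list \emph{admissible} if its weight is at most $N$ and its members have at most $\rho$ parts. Given an admissible list $\sA$, pad it with copies of $\omega_1$ until it has weight $N$. Realize the padded list by a monic $\rho\times\rho$ polynomial of degree $d$, and append zero rows or columns to reach the size $m\times n$. We denote the result by $P_\sA$.

\begin{lemma}\label{packing_lem}
If $\sA$ and $\sB$ are admissible and have the same weight, then $\overline\cB(P_\sB)\subseteq\overline\cB(P_\sA)$ if and only if $\sA$ packs into $\sB$.
\end{lemma}
\begin{proof}
Both polynomials have rank $\rho$, and all their minimal indices are zero. So $h=0$ and conditions (a) and (b) of Theorem \ref{known_th} hold. Condition (c) forces $\psi$ to send eigenvalues of $P_\sA$ to eigenvalues of $P_\sB$. By Lemma \ref{tail_lem}, it then says that $\psi$ is a packing of the padded lists. A packing of $\sA$ into $\sB$ clearly extends to the padded lists. Conversely, by (F1), each added bin holds exactly one item, which equals $\omega_1$. Equal items are interchangeable, so we may assume that these are the added items.
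\end{proof}

Our lower bounds on $\iota$ come from the ``standard examples'' of order dimension theory \cite{DM}.

\begin{lemma}\label{standard_lem}
Let $\sA_x,\sB_x$, for $x\in X$, be admissible lists, all of the same weight. If $\sA_x$ packs into $\sB_y$ exactly when $x\neq y$, then $\iota\geq|X|$.
\end{lemma}
\begin{proof}
Set $Q_x=P_{\sA_x}$ and $P_x=P_{\sB_x}$, and assume \eqref{criterion}. By Lemma \ref{packing_lem}, for each $x$ there is an $i$ with $f_i(P_x)>g_i(Q_x)$. If one $i$ served two elements $x\neq y$, we would get the contradiction
\[
f_i(P_x)>g_i(Q_x)\geq f_i(P_y)>g_i(Q_y)\geq f_i(P_x).\qedhere
\]
\end{proof}

We next bound $\beta$. Lists with no restriction on the number of parts are Cayley's double partitions, whose asymptotics were found by Kaneiwa \cite{Kan}. So part (a) below is essentially known, and we include it because the same short argument gives both parts.

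\begin{proposition}\label{count_prop}
Let $\nu$ be the number of admissible lists. Then $\log\nu$ and $\log\beta$ are both
\begin{itemize}
\item[\rm(a)] at most $(\zeta+o(1))N/\log N$ as $N\to\infty$, uniformly in $m,n,d$;
\item[\rm(b)] $O(N^{\rho/(\rho+1)}/\rho)$, with an absolute constant, whenever $N\geq12^{\rho+1}$.
\end{itemize}
\end{proposition}
\begin{proof}
By \eqref{hr}, there are $e^{O(\sqrt N)}$ choices for the rank and the nonzero minimal indices. Hence $\log\beta\leq\log\nu+O(\sqrt N)$.

For $s>0$, put $Z(s)=\prod_{i=1}^\rho(1-e^{-i/s})^{-1}$, which is the sum of $e^{-|a|/s}$ over all partitions with at most $\rho$ parts. Letting $a$ run over the nonzero ones, we have $\nu e^{-N/s}\leq\prod_a(1-e^{-|a|/s})^{-1}$. Taking logarithms,
\[
\log\nu\leq\frac Ns+\sum_{j\geq1}\frac{Z(s/j)-1}{j}.
\]
Now $\log Z(s)\leq\sum_{j\geq1}j^{-1}(e^{j/s}-1)^{-1}\leq\zeta s$, and $(1-e^{-u})^{-1}\leq1+1/u$ for $u>0$. So $Z(s)\leq E(s)$, where $E(s)$ is either $e^{\zeta s}$ or $\prod_{i=1}^\rho(1+s/i)$. Both are power series with nonnegative coefficients and constant term $1$, so $E(s/j)-1\leq E(s)/j$. Therefore
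\[
\log\nu\leq N/s+\zeta E(s).
\]
For (a), use the first choice of $E$ with $s=(\log N-2\log\log N)/\zeta$. For (b), let $q=N^{1/(\rho+1)}\geq12$ and use the second choice with $s=\rho q/12\geq\rho$. Then $N/s=12q^\rho/\rho$,
\[
E(s)\leq\frac{(2s)^\rho}{\rho!}\leq\Big(\frac{eq}{6}\Big)^\rho\leq\frac{q^\rho}{\rho},\qquad\text{and}\qquad\sqrt N=q^{(\rho+1)/2}\leq\frac{q^\rho}{\rho}.\qedhere
\]
\end{proof}

\section{Main results}\label{main_sec}

Sections \ref{sharp_sec} and \ref{uniform_sec} deal with the number of inequalities, and Section \ref{time_sec} deals with the running time.

\subsection{The sharp bound for pencils and for polynomials of large size}\label{sharp_sec}

To match Proposition \ref{count_prop}(a), we need standard examples in which almost all the weight of each list carries information. We will use about $N/s$ partitions of size $s\approx(\log N)^2/\zeta$. There are roughly $N^2$ partitions of this size. The next lemma selects roughly $N$ groups of roughly $N$ of them, so that the first tails identify the group and the remaining tails identify the member.

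\begin{lemma}\label{groups_lem}
For every large integer $s$, with $\sigma:=\lceil s^{2/3}\rceil$, there are an integer $1\leq J<\sigma$ and sets $V_1,V_2,\ldots$ of partitions of size $s$ with at most $\sigma$ parts such that, for all $u\in V_i$ and $v\in V_{i'}$:
\begin{itemize}
\item[\rm(i)] $|T_j(u)-T_j(v)|<\sigma$ for all $j$;
\item[\rm(ii)] if $i=i'$, then $T_j(u)=T_j(v)$ for all $j\leq J$, and otherwise $T_j(u)>T_j(v)$ for some $j\leq J$;
\item[\rm(iii)] if $i=i'$ and $u\neq v$, then $T_t(u)<T_t(v)$ for some $J<t\leq\sigma$.
\end{itemize}
The number of sets and the cardinality of each set are at least $\exp((1-o(1))\sqrt{\zeta s})$.
\end{lemma}
\begin{proof}
Removing the first column shows that at most $s\,p(s-\sigma)$ partitions of size $s$ have more than $\sigma$ parts. This is $o(p(s))$ by \eqref{hr}, since $\sqrt s-\sqrt{s-\sigma}\geq s^{1/6}/2$. Classify the other partitions $u$ by the non-increasing sequence $(\lfloor T_j(u)/\sigma\rfloor)_{j=1}^\sigma$ and by the number $\sum_{j=1}^\sigma T_j(u)$. There are at most $(\sigma+1)^{s/\sigma}(s^2+1)=e^{o(\sqrt s)}$ possibilities. So these data are constant on a set $U$ with
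\[
K:=\sqrt{|U|}\geq\exp\big((1-o(1))\sqrt{\zeta s}\big).
\]
Property (i) holds on $U$. Since the sum of the tails is constant, any $u\neq v$ in $U$ satisfy $T_t(u)<T_t(v)$ for some $1\leq t\leq\sigma$.

A \emph{$j$-class} is a maximal subset of $U$ on which $T_1,\ldots,T_j$ are constant. The only $0$-class is $U$, and the $\sigma$-classes are singletons. For $u\in U$, let $J(u)\in\{1,\ldots,\sigma\}$ be the least $j$ such that the $j$-class of $u$ has at most $K$ elements. The pair
\[
\Big(J(u),\ \sum_{j=1}^{J(u)}T_j(u)\Big)
\]
takes at most $s^3$ values. So one of its level sets, $U'$, has at least $K^2/s^3$ elements. Let $J$ be the value of $J(u)$ on $U'$. Then $U'$ is a union of $J$-classes, each with at most $K$ elements.

Each of these classes lies in a $(J-1)$-class with more than $K$ elements. There are fewer than $K$ such $(J-1)$-classes, and each splits into at most $s+1$ $J$-classes. Hence $U'$ contains at most $2sK$ $J$-classes. Those with fewer than $K/(4s^4)$ elements cover at most $K^2/(2s^3)$ elements. Consequently, at least $K/(2s^3)$ of the $J$-classes in $U'$ have at least $K/(4s^4)$ elements. Take these as $V_1,V_2,\ldots$

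Property (ii) holds because $T_1+\cdots+T_J$ is constant on $U'$. Property (iii) follows from the first paragraph and (ii). It implies $J<\sigma$, since $|V_i|\geq2$.
\end{proof}

The next lemma contains the main construction. Almost all the weight lies in $k$ data items and $k$ data bins, and every data item fits in every data bin. The few remaining items and bins force exactly one data item to be compared with one data bin. Their total weight does not depend on $k$, which is why the constant $\zeta$ is not lost.

\begin{lemma}\label{gadget_lem}
Let $V_1,\ldots,V_k$ be some of the sets in Lemma \ref{groups_lem}, and let $X=V_1\times\cdots\times V_k$. There are lists $\sA_x,\sB_x$, for $x\in X$, such that $\sA_x$ packs into $\sB_y$ exactly when $x\neq y$. Their members have at most $2\sigma+1$ parts, and all these lists have the same weight, $k(s+4\sigma+1)+O(s^4)$, with an absolute implied constant.
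\end{lemma}
\begin{proof}
We proceed in three steps.

\medskip\noindent\textbf{Step 1. The lists.} Define
\[
\alpha=\omega_{2\sigma+1}+2\sigma\omega_1,\qquad\alpha'=\omega_{2\sigma+1}+\omega_{2\sigma},\qquad\gamma=s\sum_{j=1}^{\sigma}\omega_j,\qquad\kappa=4s\sum_{j=1}^{\sigma+1}\omega_j.
\]
Then $|\alpha|=|\alpha'|=4\sigma+1$, and
\begin{equation}\label{alpha}
T_j(\alpha')-T_j(\alpha)=\max\{2\sigma-j,0\}\qquad(j\geq1).
\end{equation}
Also, $|\gamma|=s\sigma(\sigma+1)/2$ and $|\kappa|=2s(\sigma+1)(\sigma+2)$, so
\begin{equation}\label{keysize}
|\kappa|>s+|\alpha|+|\gamma|.
\end{equation}
For $J<t\leq\sigma$ and $j\geq0$, put
\[
w_t(j)=\begin{cases}1&\text{if }j=t,\\-\sigma&\text{if }J<j\leq\sigma\text{ and }j\neq t,\\0&\text{otherwise.}\end{cases}
\]
Let $\kappa_t$ be the partition with tails $T_j(\kappa)+w_t(j)$. Let $\kappa^+$ be the partition obtained from $\kappa$ by increasing each of $T_1,\ldots,T_\sigma$ by one. These partitions exist by \eqref{seconddiff}. Indeed, the second differences of the corrections are at least $-2\sigma-2\geq-4s$, and they vanish for $j>\sigma+1$. All of these partitions have size $|\kappa|$ and at most $\sigma+1$ parts.

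For $x,y\in X$, the list $\sA_x$ consists of
\begin{itemize}
\item the \emph{data items} $x_i+\alpha$, for $1\leq i\leq k$;
\item one item $\alpha'$;
\item the \emph{columns}, namely $s$ copies of each of $\omega_1,\ldots,\omega_\sigma$, whose sum is $\gamma$;
\item the \emph{keys} $\kappa_t$, for $J<t\leq\sigma$.
\end{itemize}
The list $\sB_y$ consists of
\begin{itemize}
\item the \emph{data bins} $y_i+\alpha'$, for $1\leq i\leq k$;
\item $\sigma-J-1$ copies of $\kappa^+$;
\item the \emph{test bin} $\alpha+\gamma+\kappa$.
\end{itemize}
Both lists have weight $k(s+4\sigma+1)+|\alpha|+|\gamma|+(\sigma-J)|\kappa|$, which has the stated form.

\medskip\noindent\textbf{Step 2. If $x\neq y$, there is a packing.} Choose $i$ with $x_i\neq y_i$. By (iii), there is a $J<t\leq\sigma$ with $T_t(x_i)<T_t(y_i)$.

For $l\neq i$, place $x_l+\alpha$ in $y_l+\alpha'$. Here \eqref{pack} is an equality for $j=0$. It follows from (i) and \eqref{alpha} for $1\leq j\leq\sigma$, and from \eqref{alpha} alone for $j>\sigma$. Fill the bin $y_i+\alpha'$ with $\alpha'$ and with columns whose sum is $y_i$. There are enough columns, because $y_i$ has size $s$ and at most $\sigma$ parts. Place each key other than $\kappa_t$ in its own copy of $\kappa^+$.

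The remaining items are $x_i+\alpha$, the key $\kappa_t$, and columns with sum $\gamma-y_i$. They fit in the test bin if
\[
T_j(x_i)+w_t(j)\leq T_j(y_i)\qquad\text{for all }j\geq0.
\]
This holds for $j\leq J$ by (ii), for $j=t$ by the choice of $t$, and for the other $j\leq\sigma$ by (i). For $j>\sigma$ both sides are zero.

\medskip\noindent\textbf{Step 3. If there is a packing, then $x\neq y$.} By \eqref{keysize}, no data bin holds a key, and no bin holds two keys. There are $\sigma-J$ keys and $\sigma-J$ bins other than the data bins, so each of these bins holds exactly one key. By (F1), the copies of $\kappa^+$ hold nothing else. Let $\kappa_t$ be the key in the test bin.

The tail $T_{2\sigma}$ equals $1$ on the $k$ data items and on $\alpha'$. It equals $1$ on the $k$ data bins and on the test bin, and it vanishes on the other bins. So each of these $k+1$ bins holds exactly one of these $k+1$ items. By (F1), a data bin that holds a data item holds nothing else.

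Suppose that $\alpha'$ is in the test bin. Then all the columns are there too, and \eqref{pack} for $j=t$ gives $T_t(\alpha')+1\leq T_t(\alpha)$. This contradicts \eqref{alpha}.

Hence $\alpha'$ is in a data bin $y_{i'}+\alpha'$, some data item $x_i+\alpha$ is in the test bin, and all the columns are in these two bins. Adding \eqref{pack} for the two bins and cancelling the tails of $\alpha$, $\alpha'$, $\gamma$, and $\kappa$, we obtain
\[
T_j(x_i)+w_t(j)\leq T_j(y_{i'})\qquad\text{for all }j\geq0.
\]
The inequalities for $j\leq J$ force $i=i'$, by (ii). The one for $j=t$ then gives $x_i\neq y_i$.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{sharp_th}
Let $\rho=\min\{m,n\}\to\infty$, with $1\leq d\leq e^{\sqrt\rho}$, and let $N=\rho d$. Then
\[
\log\iota(m,n,d)\sim\log\beta(m,n,d)\sim\frac{\pi^2}{6}\,\frac{N}{\log N}.
\]
In particular, $\iota=\beta^{1-o(1)}$.
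\end{theorem}
\begin{proof}
By \eqref{trivial} and Proposition \ref{count_prop}(a), it is enough to bound $\iota$ from below. Fix $\varepsilon>0$ and put $s=\lceil(1+\varepsilon)(\log N)^2/\zeta\rceil$. Then $\sqrt{\zeta s}\geq\sqrt{1+\varepsilon}\,\log N$. So, for large $N$, Lemma \ref{groups_lem} gives at least $N$ sets with at least $N$ elements each.

Apply Lemma \ref{gadget_lem} with the largest $k$ for which the weight is at most $N$. Since $\sigma=o(s)$ and $s^4=o(N)$, we have $k\sim N/s$. Since $\log N\leq\sqrt\rho+\log\rho$, we also have $2\sigma+1=O(\rho^{2/3})$, so the lists are admissible for large $\rho$. By Lemma \ref{standard_lem},
\[
\log\iota\geq k\log N=\frac{\zeta+o(1)}{1+\varepsilon}\cdot\frac{N}{\log N}.
\]
As $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\begin{remark}
For $m=n$ and $d=1$, the pencils in this proof have the form $\lambda I-M$. Any pencil close to one of them is brought to the same form by inverting its leading coefficient. So the bundle closures of these pencils are ordered in the same way as the closures of the similarity bundles of the matrices $M$. Hence Theorem \ref{sharp_th}, with $N=n$, also holds for Arnold's bundles of $n\times n$ matrices.
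\end{remark}

\subsection{A bound for all sizes and grades}\label{uniform_sec}

The previous construction uses partitions with many parts, which are not available when $\rho$ is small. The following one works even for scalar polynomials, at the cost of a constant factor in the exponent. From now on we identify a vector $z\in\NN^g$ with the partition $\sum_{j=1}^gz_j\omega_j$, which has at most $g$ parts and size $\sum_jjz_j$. We write $e_1,\ldots,e_g$ for the unit vectors and $\one$ for their sum. Inequalities between vectors are entrywise.

\begin{lemma}\label{vector_lem}
If $1\leq g\leq\rho$ and $k\geq\max\{2,g\}$ are integers with $48g^2k^{(g+1)/g}\leq N$, then $\iota\geq2^{kg/2}$.
\end{lemma}
\begin{proof}
Let $q=\lceil k^{1/g}\rceil$ and choose $I\subseteq\{0,\ldots,q-1\}^g$ with $|I|=k$. Let $X$ be the set of families $x=(x_i)_{i\in I}$ of vectors in $\{0,1\}^g$ such that $\sum_ix_i=\lfloor k/2\rfloor\one$. Then $|X|=\binom{k}{\lfloor k/2\rfloor}^g\geq2^{kg/2}$.

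The list $\sA_x$ consists of the items
\[
a_i=6qe_1+6i+x_i\quad(i\in I),\qquad\kappa_t=3e_1+2e_t\quad(1\leq t\leq g),
\]
together with unit vectors whose sum is $3(k-1)e_1+(k+2g-4)\one$. The list $\sB_y$ consists of the bins
\[
b_i=6qe_1+6i+y_i+3e_1+\one\quad(i\in I)
\]
and of $g-1$ \emph{small bins} equal to $3e_1+2\cdot\one$. All these lists have the same sum. There are at most $2k$ bins, and their entries are smaller than $12q\leq24k^{1/g}$. So the weight is at most $48g^2k^{(g+1)/g}$, and the lists are admissible. By (F2), there is a packing if and only if the $a_i$ and the $\kappa_t$ can be placed without exceeding any entry of any bin, since the unit vectors then fill the remaining space exactly.

Suppose that there is such a placement. The first entry of $a_i$ is at least $6q$, that of $b_i$ is less than $12q$, and that of a small bin is $5$. So $a_i$ lies in $b_{\phi(i)}$ for a permutation $\phi$ of $I$. From $a_i\leq b_{\phi(i)}$ we get $6(i-\phi(i))\leq5\cdot\one$, that is, $i\leq\phi(i)$. Summing over $I$ shows that $\phi$ is the identity. A small bin holds at most one $\kappa_t$, so some $\kappa_t$ shares a bin $b_i$ with $a_i$. This means that
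\begin{equation}\label{share}
x_i+2e_t\leq y_i+\one,
\end{equation}
and the $t$th entry shows that $x_i\neq y_i$.

Conversely, let $x\neq y$. Since $\sum_ix_i=\sum_iy_i$, there are $i$ and $t$ such that the $t$th entries of $x_i$ and $y_i$ are $0$ and $1$, respectively. Then \eqref{share} holds. Place each $a_l$ in $b_l$, add $\kappa_t$ to $b_i$, and put the other $\kappa_{t'}$ in distinct small bins. Thus $\sA_x$ packs into $\sB_y$ exactly when $x\neq y$, and Lemma \ref{standard_lem} applies.
\end{proof}

\begin{theorem}\label{uniform_th}
There is an absolute constant $c>0$ such that, for all $m,n,d\geq1$,
\[
c\,\beta(m,n,d)^c\leq\iota(m,n,d)\leq\beta(m,n,d).
\]
If $\rho$ is fixed and $d\to\infty$, then $\log\iota$ and $\log\beta$ are both $\Theta(d^{\rho/(\rho+1)})$.
\end{theorem}
\begin{proof}
The number $\beta$ is bounded in terms of $N$. So bounded values of $N$ are covered by taking $c$ small, and we may assume that $N$ is large. Let $g\leq\rho$ be the largest integer with $12^{g+1}\leq N$, and let
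\[
k=\big\lfloor(N/(48g^2))^{g/(g+1)}\big\rfloor.
\]
Since $1\leq g\leq\log N$, we have $k\geq\max\{2,g\}$ and $k\geq N^{g/(g+1)}/(96g^2)$. By Lemma \ref{vector_lem},
\[
\log\iota\geq\frac{\log2}{192}\cdot\frac{N^{g/(g+1)}}{g}.
\]
If $g=\rho$, then $\log\iota=\Omega(\log\beta)$ by Proposition \ref{count_prop}(b). This case also gives the last assertion. If $g<\rho$, then $N<12^{g+2}$, so $N^{1/(g+1)}<12^{3/2}$ and $\log\iota=\Omega(N/\log N)$. Now Proposition \ref{count_prop}(a) gives $\log\iota=\Omega(\log\beta)$. All the implied constants are absolute.
\end{proof}

\begin{example}
For $m=n=1$, a bundle of nonzero polynomials is given by the multiplicities of the roots, and the inclusion of closures is the refinement order on partitions of $d$. With $g=1$ and $k=3$, the construction in Lemma \ref{vector_lem} gives the following multiplicities for $d=85$, where $1^7$ stands for seven simple roots.
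\[
\begin{array}{c|c|c}
x&\sA_x&\sB_x\\\hline
(1,0,0)&19,\,24,\,30,\,5,\,1^7&23,\,28,\,34\\
(0,1,0)&18,\,25,\,30,\,5,\,1^7&22,\,29,\,34\\
(0,0,1)&18,\,24,\,31,\,5,\,1^7&22,\,28,\,35
\end{array}
\]
The three large roots must go, in order, to the three roots of the limit. Within one row they leave the gaps $4,4,4$, and the root of multiplicity $5$ has nowhere to go. Between different rows the gaps are $3,4,5$ in some order, so the coalescence is possible. No valid inequality excludes two of the three diagonal pairs.
\end{example}

\subsection{The time needed to decide the inclusion}\label{time_sec}

The \emph{inclusion problem} is to decide whether $\overline\cB(P)\subseteq\overline\cB(Q)$, given the ranks, the nonzero minimal indices, and the lists $\sS(P),\sS(Q)$ of $P,Q\in\POL$. Dynamic programming avoids most of the search over $\psi$.

\begin{theorem}\label{algorithm_th}
For $N\geq2$, the inclusion problem can be solved in time $2^{O(N/\log^2N)}$. For fixed $\rho$, it can be solved in time $2^{O(d^{\rho/(\rho+1)})}$.
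\end{theorem}
\begin{proof}
The conditions $h\geq0$, (a), and (b) of Theorem \ref{known_th} can be checked in time polynomial in $N$, because the terms with index $0$ cancel. Let $\mu_1,\ldots,\mu_k$ be the eigenvalues of $P$. At any other point, (c) says that each eigenvalue sent there has at most $h$ partial multiplicities.

Let $\mathcal S_0$ be the set of sublists of $\sS(Q)$ whose members have at most $h$ parts. For $i\geq1$, let $\mathcal S_i$ be the set of sublists of $\sS(Q)$ that split into a member of $\mathcal S_{i-1}$ and a possibly empty sublist that satisfies (c) at $\mu_i$. A suitable $\psi$ exists if and only if $\sS(Q)\in\mathcal S_k$. If $\sS(Q)$ has $M$ distinct sublists, these sets can be computed in time polynomial in $M$ and $N$.

For fixed $\rho$, we use $M\leq\nu$ and Proposition \ref{count_prop}(b). In general, by \eqref{hr} there is a constant $c'>0$ such that, for large $N$, at most $\sqrt N$ partitions have size at most $s=c'\log^2N$. Each of them occurs at most $N$ times in $\sS(Q)$, and $\sS(Q)$ has at most $N/s$ other members. So $M\leq(N+1)^{\sqrt N}2^{N/s}=2^{O(N/\log^2N)}$.
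\end{proof}

The \emph{Exponential Time Hypothesis} (ETH) states that, for some $\delta>0$, no deterministic algorithm decides the satisfiability of 3-CNF formulas with $v$ variables in time $O(2^{\delta v})$. By \cite{IPZ}, it implies that no such algorithm runs in time $2^{o(v)}$ on formulas with $v$ \emph{clauses}. Lower bounds under ETH for packing problems are known in terms of the number of items \cite{JLL}, and in terms of the number and capacity of the bins \cite{BDW}. Here the relevant parameter is the total weight, so the items have to be nearly as small as counting allows.

We pass through a graph problem. A \emph{weighted graph} will have vertex degrees between $1$ and $4$, edge weights $w(e)\in\{1,2,3\}$, and vertex targets $\tau(u)\in\{1,2,3\}$ with $\sum_u\tau(u)=\sum_ew(e)$. An orientation is \emph{valid} if the edges pointing to each vertex $u$ have total weight $\tau(u)$. The next lemma is a routine variation on the reduction to one-in-three satisfiability \cite{Sch}.

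\begin{lemma}\label{orientation_lem}
From a 3-CNF formula with $v$ clauses one can construct, in polynomial time, a weighted graph with $O(v)$ vertices that has a valid orientation if and only if the formula is satisfiable.
\end{lemma}
\begin{proof}
All variables take values in $\{0,1\}$. A clause with literals $a,b,c$ holds if and only if the equations
\[
(1-a)+y_1+y_2=1,\qquad b+y_2+y_3=1,\qquad(1-c)+y_3+y_4=1
\]
have a solution in four new variables. Next, replace each variable with $t$ occurrences in these equations by a sequence $z_1,\bar z_1,\ldots,z_t,\bar z_t$ of new variables. Require consecutive terms to add up to $1$, and use $z_i$ or $\bar z_i$, according to the sign, at the $i$th occurrence. We get $O(v)$ equations. Each equation $E$ says that a sum of $n_E\in\{2,3\}$ distinct variables is $1$, and each variable $z$ occurs in $t_z\in\{1,2,3\}$ equations.

For each variable, take two vertices $z^+,z^-$ with target $t_z$, joined by an edge of weight $t_z$. For each equation, take vertices $E^+,E^-$ with targets $1$ and $n_E-1$. If $z$ occurs in $E$, add edges $z^+E^+$ and $z^-E^-$ of weight $1$. The weights and the targets both add up to $3\sum_zt_z$.

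Interpret $z=1$ as the edge $z^+z^-$ pointing to $z^+$. The targets at $z^\pm$ are then met exactly when all edges $z^+E^+$ point to $E^+$ and all edges $z^-E^-$ point to $z^-$. For $z=0$, the signs are exchanged. So $E^+$ receives the number of true variables of $E$, and $E^-$ receives the number of false ones. Valid orientations therefore correspond to solutions.
\end{proof}

An edge $e$ can be \emph{subdivided} into a path whose edges have weight $w(e)$ and whose inner vertices have target $w(e)$. A valid orientation directs this path consistently, so subdivision does not change the answer.

Call a labelling $L$ of the edges by nonzero vectors in $\NN^g$ \emph{rigid} if, for each vertex $u$, the only multiset of edges whose labels add up to $\sum_{e\ni u}L(e)$ is the set of edges at $u$. Given a rigid labelling, form the lists
\begin{equation}\label{graphlists}
\sA=\big\{(L(e),0),\ (L(e),w(e)):e\text{ an edge}\big\},\qquad
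\sB=\Big\{\Big(\sum_{e\ni u}L(e),\ \tau(u)\Big):u\text{ a vertex}\Big\}.
\end{equation}
They have the same sum. By (F2) and rigidity, a packing puts in the bin of $u$ one of the two items of each edge at $u$, and nothing else. Directing $e$ towards the bin that holds $(L(e),w(e))$ gives a valid orientation, and this step can be reversed. So \emph{$\sA$ packs into $\sB$ if and only if there is a valid orientation}.

For polynomials of fixed size we need rigid labels from a small range. The construction below combines routing through intermediate points, as in Valiant \cite{Val}, with the squared-norm coordinate of Behrend \cite{Beh}. Behrend's idea has been used before in lower bounds for Subset Sum \cite{ABHS}.

\begin{lemma}\label{grid_lem}
Fix $D\geq1$. Given a weighted graph with at most $q^D$ vertices, one can construct, in time polynomial in $q$, a subdivision with $O(q^{D+1})$ edges and a rigid labelling of it. Each label consists of an entry equal to $1$, then $D$ entries in $\{1,\ldots,q\}$, and then five entries that are $O(q^4)$. The implied constants depend only on $D$.
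\end{lemma}
\begin{proof}
Place the vertices at distinct points of the grid $\{1,\ldots,q\}^D$. For each edge in turn, we choose a grid point $\xi$. We join each endpoint $u$ to $\xi$ by segments parallel to the axes, through the \emph{corners}
\[
u^{(j)}=(\xi_1,\ldots,\xi_j,u_{j+1},\ldots,u_D),\qquad j=1,\ldots,D.
\]
Call a point \emph{$j$-crowded} if it has already been used at least $9D$ times as a $j$th corner. The $q^j$ points with given last $D-j$ coordinates are used as $j$th corners at most $4q^j$ times in total. So at most a fraction $4/(9D)$ of them are $j$-crowded. For a uniformly random $\xi$, the probability that some corner $u^{(j)}$ of either endpoint is $j$-crowded is therefore at most $8/9$. By exhaustive search, choose a $\xi$ for which this does not happen.

In the end, no point is used more than $9D+1$ times as a $j$th corner. The $j$th segment lies on the line in direction $j$ through the $j$th corner. Hence every grid point lies on at most $Dq(9D+1)$ segments. Subdivide each edge into the unit steps of its walk through $\xi$. Every vertex $u$ of the subdivision now has a position $\pos(u)$, adjacent vertices are at distance $1$, and each grid point is the position of $O(q)$ vertices.

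Let $\pos(e)$ be the position of one endpoint of $e$. Greedily choose colors $\chi(e)\in\NN$, with $\chi(e)=O(q)$, so that distinct edges whose positions are at Euclidean distance at most $3$ have different colors. Put
\[
L(e)=\big(1,\ \pos(e),\ \|\pos(e)\|^2,\ \chi(e),\ \chi(e)^2,\ \chi(e)^3,\ \chi(e)^4\big).
\]
Suppose that a multiset $S$ of edges has the same label sum as the set $S_u$ of edges at $u$. The first entry gives $|S|=|S_u|\leq4$. By Newton's identities, $S$ and $S_u$ have the same multiset of colors. Since $\|\pos(e)-\pos(u)\|^2$ is a linear function of $L(e)$,
\[
\sum_{e\in S}\|\pos(e)-\pos(u)\|^2=\sum_{e\in S_u}\|\pos(e)-\pos(u)\|^2\leq4.
\]
So each $e\in S$ is within distance $2$ of $u$, and hence within distance $3$ of the edge in $S_u$ of the same color. These two edges must coincide, and therefore $S=S_u$.
\end{proof}

\begin{theorem}\label{eth_th}
Assume ETH.
\begin{itemize}
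\item[\rm(a)] For each fixed $d\geq1$, no deterministic algorithm solves the inclusion problem for $n\times n$ polynomials of grade $d$ in time $2^{o(n/\log^2n)}$.
\item[\rm(b)] For each fixed $m,n\geq1$ and each $\varepsilon>0$, no deterministic algorithm solves the inclusion problem in $\POL$ in time $2^{O(d^{\rho/(\rho+1)-\varepsilon})}$.
\end{itemize}
\end{theorem}
\begin{proof}
Take a formula with $v$ clauses and the graph given by Lemma \ref{orientation_lem}.

(a) Greedily color the edges with $7$ colors so that edges with a common vertex have different colors. Number the edges with binary words of a common length $O(\log v)$. The label of $e$ has one block for each color. The block of the color of $e$ contains a $1$ followed by the word of $e$, and the other blocks are zero. In the label sum at a vertex, each block begins with $0$ or $1$, and in the second case it determines the edge. So this labelling is rigid.

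The lists \eqref{graphlists} then consist of $O(v)$ vectors with $O(\log v)$ bounded entries. As partitions, these have size $O(\log^2v)$. So the lists are admissible for $m=n=\lceil Cv\log^2v\rceil$, with $C$ a suitable constant. By Lemma \ref{packing_lem}, an algorithm as in (a) would decide satisfiability in time $2^{o(v)}$, contradicting ETH.

(b) We may assume that $\varepsilon<\rho/(\rho+1)$. Fix a multiple $D$ of $\rho$ with $D>25/\varepsilon$. Apply Lemma \ref{grid_lem} with $q=O(v^{1/D})$, and form the lists \eqref{graphlists}. Each item has a \emph{counter} entry equal to $1$, then $D$ position entries, and then six entries that are $O(q^4)$.

We encode these entries as the digits of $\rho$ integers written in mixed radix. Each integer receives $D/\rho$ position entries, with radix $4q+1$. The first integer also receives the last six entries, with a radix that is $O(q^4)$ and exceeds four times each of these entries in every item. The counter is the leading digit of the first integer. This encoding is a linear map to $\NN^\rho$, so the encoded lists have the same sum, and every packing of the original lists gives a packing of the encoded ones.

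For the converse, let $H$ be the place value of the counter. The entries of each bin are smaller than the corresponding radices, and its counter is at most $4$. So the first integer of each bin is less than $5H$, while that of each item is at least $H$. By (F2), a packing of the encoded lists has at most four items in each bin. No carries occur in adding them, so it is also a packing of the original lists.

The encoded lists have $O(q^{D+1})$ members, each with at most $\rho$ parts and of size $O(q^{D/\rho+24})$. They are therefore admissible for a grade
\[
d=O\big(v^{(\rho+1)/\rho+25/D}\big).
\]
For this grade, $d^{\rho/(\rho+1)-\varepsilon}=O(v^{1-\varepsilon+25/D})=o(v)$. By Lemma \ref{packing_lem}, an algorithm as in (b) would again contradict ETH.
\end{proof}

\section{Conclusions and open questions}\label{conclusions_sec}

The choice of a coalescence in the characterization of \cite{DD,DDKP} cannot be removed by supplementing the dimension inequality with a moderate number of other inequalities. For pencils, and for polynomials whose grade is at most $e^{\sqrt\rho}$, a complete list needs $\beta^{1-o(1)}$ inequalities as $\rho\to\infty$. For arbitrary size and grade, it needs at least $c\beta^c$. The search itself can be organized to take time $2^{O(N/\log^2N)}$, which for large pencils is far less than the length of any such list. Under ETH, and for fixed grade, this exponent is optimal up to a constant factor.

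Three questions remain. First, for fixed $\rho$ we have determined $\log\iota$ only up to a constant factor, and we do not know whether $\iota=\beta^{1-o(1)}$ as $d\to\infty$, even for scalar polynomials. Second, it would be interesting to replace the factor $d^{-\varepsilon}$ in Theorem \ref{eth_th}(b) by a logarithmic one. Third, one may ask for the constant that replaces $\pi^2/6$ for Hermitian, palindromic, and other structured pencils, where eigenvalues are paired or carry signs.

\end{document}
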